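# Bayes, Coverage, Moments: A Converse for the Bayesian Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the credible bounds given by a Dirichlet process, or by the Bayesian bootstrap, are asymptotic confidence bounds. The parameter is an arbitrary measurable function of a growing vector of moments. The only restriction is that the standardized moment functions have squared norm uniformly $o(n/\log n)$. For all such parameters, the limiting coverage probabilities obey the Gaussian isoperimetric inequality. If the two ends of a single credible interval have their nominal error rates, then all credible bounds have them, and the posterior position of the parameter relative to its true value is asymptotically decided by one moment equation. In this class, a Bernstein–von Mises theorem with a continuous limit law must have a normal limit. The order $n/\log n$ cannot be improved.

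**Key words:** Dirichlet processes, Bayesian bootstrap, moment equations, frequentist coverage, Gaussian isoperimetry.

## 1 Introduction

We study the frequentist meaning of Bayesian inference in the following setting:

- the observations $x=(x_1,\dots,x_n)$ are independent draws from a probability $Q$;

- the statistician puts a Dirichlet prior on the unknown probability $P$, or uses its non informative limit, the Bayesian bootstrap;

- the parameter $\theta=\phi(P)$ is a real measurable function of a vector of moments. After standardization, the moment functions have squared norm uniformly $o(n/\log n)$. We assume no continuity of $\phi$, no rate of convergence and no limit distribution.

Florens and Rolin (1994) developed this analysis for parameters that solve a moment equation

$$\int\psi(x,\theta)\,P(dx)=0. \tag{1.1}$$

If the left side is strictly decreasing in $\theta$, the statement $\theta\le\theta_0$ means $\int\psi(x,\theta_0)P(dx)\le0$. When $\psi(\cdot,\theta_0)$ has finite positive variance, the central limit theorem then shows that credible bounds are asymptotic confidence bounds. Their simulation method, however, applies to any functional. This raises the question whether (1.1) is only a convenience, or whether it describes all the parameters for which the method is calibrated.

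For the parameters described above we reach four conclusions.

i) Coverage probabilities at two different levels satisfy a sharp universal inequality (Theorem 4.1). In particular, if the posterior median is asymptotically median unbiased, every equal-tailed credible interval has asymptotically at least its nominal coverage, however irregular $\phi$ may be.

ii) Exact calibration characterizes moment equations (Theorem 4.3). Suppose, for instance, that the equal-tailed 95% interval misses the true value $\theta_0$ on each side with probability tending to 2.5%. Then $\{\theta\le\theta_0\}$ coincides, with probability tending to one, with $\{\int\psi_n\,dP\le0\}$ for some function $\psi_n$ centered under $Q$, and the credible bounds are exact at all levels.

iii) A continuous limiting posterior law which agrees with the sampling law of the estimation error is normal, and the estimator is then asymptotically a sample moment (Corollary 4.5).

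iv) The restriction on the moments has the right order. Conclusions i) and ii) both fail for functions of about $2n/\log n$ cell probabilities.

The results are asymptotic, and they concern the two one-sided error rates of an interval, not merely their sum. A vector parameter can be treated one coordinate at a time.

Section 2 sets up the model and reviews earlier work. Section 3 gives the representation on which the argument rests. Section 4 states the main results and Section 5 treats examples. The proofs are collected in the appendix.

## 2 Dirichlet posteriors and their calibration

### 2.1 The model

The sample space, the true probability $Q$ and the functional $\phi$ may all depend on $n$. We usually omit this index. The prior is a Dirichlet process (Ferguson (1973)) with fixed precision $n_0\ge0$ and any mean $P_0$. The case $n_0=0$ is the Bayesian bootstrap of Rubin (1981).

As in Florens and Rolin (1994, Proposition 3.3 and Lemma A.1.4), a posterior draw is

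$$P_P=(1-\gamma)P_A+\gamma P_S,\qquad P_S=\frac{\sum_{i=1}^n w_i\delta_{x_i}}{\sum_{i=1}^n w_i},\qquad \gamma=\frac{\sum_{i=1}^n w_i}{w_0+\sum_{i=1}^n w_i}. \tag{2.1}$$

Here $w_1,\dots,w_n$ are standard exponential, $w_0$ is Gamma with shape $n_0$, and $P_A$ is a prior draw. They are independent of each other and of $x$. When $n_0=0$ we have $P_P=P_S$. The symbol $\Pr$ denotes the joint law of all these elements, with $x\sim Q^n$.

Put $\theta_P=\phi(P_P)$ and $\theta_0=\phi(Q)$. Let $q_\alpha$ be the smallest posterior $\alpha$-quantile of $\theta_P$, and let

$$U=\Pr(\theta_P\le\theta_0\mid x). \tag{2.2}$$

Then $\theta_0<q_\alpha$ if and only if $U<\alpha$. The two error rates of the interval $[q_\alpha,q_\beta)$ are thus $\Pr(U<\alpha)$ and $\Pr(U\ge\beta)$. Their nominal values are $\alpha$ and $1-\beta$.

### 2.2 Parameters of moderate dimension

Consider measurable functions $f=f_n$ with values in $\mathbb R^{\ell}$, $\ell=\ell_n$, such that

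$$\int f\,dQ=0,\qquad \int ff^\top dQ=\mathrm{Id},\qquad h\log n\to0,\quad\text{where } h=\frac{1+\sup|f|^2}{n}. \tag{2.3}$$

**Definition 2.1** *Two sequences of events are* equivalent *if the probability of their symmetric difference tends to zero. A sequence of events is* moderate *if, for some $f$ satisfying (2.3), it is equivalent to a sequence of events determined by $(\gamma,P_A,\int f\,dP_S)$.*

The basic case is

$$\phi(P)=F\Big(\int f\,dP\Big),\qquad F=F_n \text{ any Borel function,}\quad f \text{ as in (2.3)}. \tag{2.4}$$

Then $\{\theta_P\le t_n\}$ is moderate for every real sequence $t_n$. This covers all functions of $o(n/\log n)$ uniformly bounded, centered, orthonormal moments. It also covers all functions of the probabilities of a partition $(A_j)$ with $n\min_jQ(A_j)/\log n\to\infty$.

The definition allows two further cases.

- Let $\phi(P)=F_n(\int g\,dP)$, where $Q$ and $g$ are fixed, $g$ has a nonsingular covariance matrix, and $\int|g|^2\log(2+|g|)\,dQ<\infty$. There are $t_n=o(\sqrt{n/\log n})$ with $nQ(|g|>t_n)\to0$. One takes for $f$ the standardization of $g1\{|g|\le t_n\}$.

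- Let $Q$ be a fixed continuous probability on $\mathbb R$ and let $\phi$ be a fixed functional, Lipschitz for the Kolmogorov distance. Cut the line into a slowly increasing number of equiprobable intervals $A_j$. The process $\sqrt n(P_S-Q)$ is asymptotically equicontinuous (Donsker's theorem and Lo (1987)). Hence replacing $P_P$ by $\sum_jP_S(A_j)Q(\cdot\mid A_j)$ changes $\theta_P$ by $o_P(n^{-1/2})$. So $\{\theta_P\le\theta_0\}$ is moderate, provided no limit law of $\sqrt n(\theta_P-\theta_0)$ has an atom at zero.

### 2.3 Earlier work

Sufficient conditions for calibration follow from the Bernstein–von Mises theorems of Lo (1987) and Ray and van der Vaart (2021), together with differentiability of $\phi$.

The converses known to us start from some structure on the parameter. Mammen (1992) treats the bootstrap of linear statistics. Dümbgen (1993) and Fang and Santos (2019) treat directionally differentiable functionals, for which consistency of resampling requires a linear derivative when the underlying limit is Gaussian. Kitagawa, Montiel Olea, Payne and Velez (2020) transfer such failures to posteriors of Lipschitz functions of a finite dimensional parameter.

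The idea that curvature separates posterior probability from confidence appears in Efron and Tibshirani (1998) and Fraser (2011). Closest to our question, Kaplan and Zhuo (2021) show in a Gaussian limit experiment that the Bayesian test of a half-space has exact size, and that tests of subsets of a half-space have larger size. For other hypotheses the size may lie on either side of the nominal one.

Our method comes from Gaussian isoperimetry. In an exact Gaussian shift model, the analogues of Theorems 4.1 and 4.3 can be deduced from the gradient bound of Bakry and Ledoux (1996), the isoperimetric inequality, and its cases of equality and near equality (Carlen and Kerce (2001), Mossel and Neeman (2015)). We borrow the induction of Bobkov (1997), and we measure the distance to a half-space through a barycenter, as in Eldan (2015). Here, however, the number of moments may be close to $n$, and we have no Gaussian approximation of their joint law. We work directly with the Dirichlet weights.

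## 3 A leave-one-out representation of posterior probabilities

Put $d=\ell+1$ and

$$z_i=n^{-1/2}(1,f(x_i))\in\mathbb R^d,\qquad S=\sum_{i=1}^n w_iz_i .$$

An event determined by $(\gamma,P_A,\int f\,dP_S)$ is determined by $(S,w_0,P_A)$. After integrating out $(w_0,P_A)$, its posterior probability takes the form

$$U=E_w\,G(S), \tag{3.1}$$

where $G:\mathbb R^d\to[0,1]$ is Borel and does not depend on the sample, and $E_w$ integrates over $w_1,\dots,w_n$. Deleting the $i$-th observation gives $U_i=E_w\,G(S-w_iz_i)$.

Let $\Phi$ be the standard normal distribution function and let $I=\Phi'\circ\Phi^{-1}$, with $I(0)=I(1)=0$. Recall that $I'=-\Phi^{-1}$ and $II''=-1$.

**Proposition 3.1** *Under (2.3), outside a set of samples of probability $o(1/n)$, there is a vector $b=b(x)$ such that*

$$U-U_i=b\cdot z_i\quad(i=1,\dots,n),\qquad \sum_{i=1}^n(U-U_i)^2\le I(U)^2+o(1), \tag{3.2}$$

*uniformly in $G$.* ■

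Thus the deletion effects of any posterior probability are exactly the values of a moment function, whose coefficients depend on the sample. This identity is special to exponential weights. It is a form of the differentiation formula for multivariate B-splines (Micchelli (1980)).

The inequality says that the jackknife variance of $\Phi^{-1}(U)$ is asymptotically at most one. We shall see that calibration forces equality on a set of samples of positive probability. Equality then spreads to almost all samples, and the direction of $b$ ceases to depend on the sample. That direction gives the moment equation.

## 4 Coverage of credible bounds

A *limit law* means a weak limit along a subsequence. We set $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=+\infty$.

### 4.1 The coverage inequality

**Theorem 4.1** *Let $U$ be the posterior probability of a moderate sequence of events. Every limit law $\mu$ of $U$ satisfies, for $0<\alpha<\beta<1$,*

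$$\mu([0,\beta))\ \ge\ \Phi\Big(\Phi^{-1}\big(\mu([0,\alpha])\big)+\Phi^{-1}(\beta)-\Phi^{-1}(\alpha)\Big). \tag{4.1}$$

■

The uniform law gives equality. On the normal scale, therefore, a posterior probability may be shifted, but it is never more dispersed than an exact $p$-value.

**Corollary 4.2** *Let $\{\theta_P\le\theta_0\}$ be moderate. Suppose that $1/2$ is a median of every limit law of $U$, as happens when $\Pr(\theta_0<q_{1/2})\to1/2$. Then, for $\alpha<1/2<\beta$,*

$$\limsup\Pr(\theta_0<q_\alpha)\le\alpha,\qquad \limsup\Pr(\theta_0\ge q_\beta)\le1-\beta .$$

■

This is (4.1) for the pairs $(\alpha,1/2)$ and $(1/2,\beta)$, combined with the portmanteau theorem.

### 4.2 The calibrated parameters

**Theorem 4.3** *Let $\{\theta_P\le\theta_0\}$ be moderate and let $U$ be given by (2.2). The following properties are equivalent.*

*(i) For one pair $0<\alpha<\beta<1$,*

$$\liminf\Pr(U\le\alpha)\ge\alpha\quad\text{and}\quad\liminf\Pr(U\ge\beta)\ge1-\beta .$$

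*(ii) $\Pr(\theta_0<q_\alpha)\to\alpha$ for every $\alpha\in(0,1)$.*

*(iii) There are nonrandom functions $\psi=\psi_n$ with $\int\psi\,dQ=0$, $\int\psi^2dQ=1$ and $\sup|\psi|=o(\sqrt n)$ such that*

$$\{\theta_P\le\theta_0\}\quad\text{is equivalent to}\quad\Big\{\int\psi\,dP_P\le0\Big\}.$$

*In that case $\psi$ may be chosen as a linear combination of the coordinates of $f$, and*

$$U=\Phi\Big(-n^{-1/2}\sum_{i=1}^n\psi(x_i)\Big)+o_P(1). \tag{4.2}$$

■

Property (i) holds as soon as the two error rates of one credible interval tend to their nominal values.

Property (iii) locates $\theta_P$ relative to $\theta_0$. If calibration also holds at neighbouring probabilities, the same function $\psi$ locates $\theta_P$ relative to the neighbouring values.

**Corollary 4.4** *Let $\phi$ be as in (2.4) and let the properties of Theorem 4.3 hold. Put $Q_t=(1+t\psi/\sqrt n)Q$ and $\theta_t=\phi(Q_t)$. Suppose that, for each real $t$, property (i) also holds when the true probability is $Q_t$. Then, under $Q$ and for each $t$,*

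$$\{\theta_P\le\theta_t\}\quad\text{is equivalent to}\quad\Big\{\int\big(\psi-t/\sqrt n\big)\,dP_P\le0\Big\}.$$

■

In this local sense $\theta_P$ solves (1.1), with $\psi(x,\theta_t)=\psi(x)-t/\sqrt n$.

### 4.3 A converse Bernstein–von Mises theorem

**Corollary 4.5** *Let $\hat\theta$ be an estimator, let $r_n>0$, and let $H$ be a continuous distribution function. Suppose that $\{\theta_P\le\theta_0+t/r_n\}$ is moderate for each $t$, as it is under (2.4). Suppose also that*

- *the posterior law of $r_n(\theta_P-\hat\theta)$ converges weakly to $H$, in probability;*
- *$r_n(\theta_0-\hat\theta)$ converges in law to $H$.*

*Then $H$ is a normal law $N(\kappa,\sigma^2)$ and, with $\psi$ as in Theorem 4.3,*

$$r_n(\hat\theta-\theta_0)=-\kappa+\frac{\sigma}{\sqrt n}\sum_{i=1}^n\psi(x_i)+o_P(1).$$

■

## 5 Examples

In both examples $n_0=0$.

### 5.1 Odd functions of a mean vector

Let $Q$ be symmetric about the origin of $\mathbb R^p$, with identity covariance, and let the sample space be a ball of squared radius $o(n/\log n)$. Let $\theta=F(\int x\,dP)$, where $F$ is any odd Borel function whose zero set is Lebesgue null. An example is the median of the $p$ coordinate means, for odd $p$.

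With probability tending to one the posterior law of the mean has a density, and changing $x$ into $-x$ then changes $U$ into $1-U$. By Corollary 4.2, every equal-tailed credible interval has asymptotically at least its nominal coverage. The dimension $p$ may be of any order $o(n/\log n)$.

For the median of $p=3$ means, $\sqrt n\int x\,dP_P$ tends in law to $N(0,2\,\mathrm{Id})$. The cone $\{F\le0\}$ is not almost everywhere equal to a half-space, so (iii), with $\psi$ linear, fails along every subsequence. By symmetry and Theorem 4.3, every equal-tailed interval is strictly conservative at both ends.

### 5.2 Failure at dimension of order $n/\log n$

Let $Q$ be uniform on $k=\lceil2n/\log n\rceil$ points. The standardized indicators satisfy $1+|f|^2=k$, so $h\log n\to2$. Since $n\sim\frac12k\log k$, the coupon collector theorem shows that some point is unobserved with probability tending to one.

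If $P$ vanishes at exactly $r\ge1$ points, let $\tau(P)$ be the lexicographic rank of that set among the $r$-subsets, divided by $\binom kr$. Then $\tau(P_S)$ is a function of the sample. By symmetry it is asymptotically uniform on $[0,1]$.

Let $A$ consist of $\lfloor k/2\rfloor$ points, and define

$$\phi_1(P)=\tau(P)-\tfrac12,\qquad \phi_2(P)=\operatorname{frac}\big(nP(A)\big)-\tau(P).$$

Set both equal to zero when $P$ has full support, so that $\theta_0=0$.

For $\phi_1$ the limit law of $U$ is $(\delta_0+\delta_1)/2$. This violates (4.1).

For $\phi_2$, the posterior law of $nP_S(A)$ is a rescaled Beta law. With probability tending to one its density is unimodal with maximum $O(n^{-1/2})$. Its fractional part is therefore asymptotically uniform given $x$. Hence $U=\tau(P_S)+o_P(1)$, and (ii) holds.

Yet (iii) fails. Replace $w_1$ by an independent copy $\tilde w_1$. An event as in (iii) changes with probability tending to zero, by (A.8) below. On the other hand, $nP_S(A)=nP_S^{(1)}(A)\pm w_1/2+o_P(1)$, where $P_S^{(1)}$ omits the first observation and the sign depends on $x_1$. The fractional part of $nP_S^{(1)}(A)$ is asymptotically uniform given $(x,w_1,\tilde w_1)$. So $\{\phi_2(P_S)\le0\}$ changes with a probability that has a positive limit.

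## APPENDIX: Proofs

Equivalent events have posterior probabilities whose difference tends to zero in $L^1$. In studying limit laws we may therefore assume (3.1).

We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. We take $n$ large. Note that $|z_i|^2\le h$ and $d\le nh\le n$.

We use two results of Tropp (2012, Lemma 3.4 and Theorem 1.1) on independent random symmetric $d\times d$ matrices $X_i$. First,

$$E\operatorname{tr}\exp\Big(\sum X_i\Big)\le\operatorname{tr}\exp\Big(\sum\log Ee^{X_i}\Big). \tag{A.1}$$

Second, if $0\preceq X_i\preceq h\,\mathrm{Id}$ and $\sum EX_i=\mathrm{Id}$, then $\Pr(\|\sum X_i-\mathrm{Id}\|>\varepsilon)\le2d\,e^{-\varepsilon^2/(3h)}$ for $\varepsilon\le1$.

Put $\varepsilon=(h\log n)^{1/3}$. Call a sample *regular* if $\|\sum z_iz_i^\top-\mathrm{Id}\|\le\varepsilon$. The second result gives

$$n\Pr(x\text{ is not regular})\le2n^{2-1/(3\varepsilon)}\to0. \tag{A.2}$$

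In statements about a fixed regular sample, $o(1)$ is uniform over regular samples, over $G$, and over unit vectors.

Let $Y=\sum(w_i-1)z_i$. For unit vectors $u,v$, Lyapunov's theorem shows that $(u\cdot Y,v\cdot Y)$ is uniformly close in law to a centered Gaussian pair with unit variances and covariance $u\cdot v$. Its fourth moments are bounded. Hence expectations of the piecewise continuous functions of quadratic growth used below may be replaced by their Gaussian values, with error $o(1)$. The error is also uniform over all 1-Lipschitz functions. We call this the *normal approximation*.

### 1. The posterior given a regular sample

Put $B=\sum w_iz_iz_i^\top$ and $M=B^{-1}$.

**Lemma A.1** *There are integers $q=q_n\to\infty$ such that $(E_w\|M\|^q)^{1/q}\le1+o(1)$.*

**Proof:** For $s>0$, since $t\mapsto t^{-1}\log(1+st)$ decreases,

$$\log E_we^{-sw_iz_iz_i^\top}=-\frac{\log(1+s|z_i|^2)}{|z_i|^2}\,z_iz_i^\top\preceq-\frac{\log(1+sh)}{h}\,z_iz_i^\top .$$

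By (A.1), $E_w\operatorname{tr}e^{-sB}\le d(1+sh)^{-(1-\varepsilon)/h}$. Integration against $s^{q-1}ds/(q-1)!$ gives

$$E_w\operatorname{tr}M^q\le d\prod_{j=1}^q(1-\varepsilon-jh)^{-1}.$$

Take $q=\lceil\varepsilon^{-1}\log n\rceil$. Then $d^{1/q}\le e^\varepsilon$ and $qh\le\varepsilon^2+h\to0$. ■

The next lemma is an integration by parts of the kind used in Malliavin calculus.

**Lemma A.2** *To each field $v=u+CY$, with $u$ a vector and $C$ a matrix, corresponds a random variable $\Lambda_v$, linear in $(u,C)$, such that*

$$E_w[v\cdot\nabla g(S)]=E_w[g(S)\Lambda_v] \tag{A.3}$$

*for every smooth $g$ such that $g$ and $\nabla g$ have polynomial growth. Moreover, for unit vectors $u$,*

$$E_w(\Lambda_u-u\cdot Y)^2=o(1),\qquad E_w\Lambda_{CY}^2\le9\|C\|_{HS}^2 .$$

**Proof:** Write $\partial_i=\partial/\partial w_i$. For $c=(c_i(w))_{i\le n}$ define

$$\Lambda(c)=\sum_i\big[(w_i-1)c_i-w_i\partial_ic_i\big].$$

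Integration by parts gives $E_w[w_i\partial_iT]=E_w[(w_i-1)T]$, and hence

$$E_w[T\Lambda(c)]=E_w\sum_iw_ic_i\partial_iT. \tag{A.4}$$

Take $c_i=z_i\cdot Mv$ and $\Lambda_v=\Lambda(c)$.

The integrations by parts below are legitimate. Any $n-1$ of the $z_j$ span $\mathbb R^d$, so $M$ is smooth and bounded in $w_i\in[0,\infty)$ when the other weights are fixed and positive. All integrands are bounded by polynomials in $w$ times fixed powers of $\|M\|$, and these are integrable by Lemma A.1.

Since $\sum w_ic_iz_i=v$, formula (A.4) with $T=g(S)$ is (A.3).

Next, $\partial_j\Lambda(c)=c_j-\partial_jc_j+\Lambda(\partial_jc)$. Apply (A.4) with $T=\Lambda(c)$, and then to each term $E_w[w_jc_j\Lambda(\partial_jc)]$. The terms $w_jc_j\partial_jc_j$ cancel, and we obtain

$$E_w\Lambda(c)^2=E_w\sum_iw_ic_i^2+E_w\sum_{i,j}w_iw_j\,\partial_jc_i\,\partial_ic_j\le E_w\sum_iw_ic_i^2+E_w\sum_{i,j}w_iw_j(\partial_jc_i)^2 .$$

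Here $\sum w_ic_i^2=v\cdot Mv$ and $\partial_jc_i=z_i\cdot M(Cz_j-c_jz_j)$. Thus $\sum_iw_i(\partial_jc_i)^2\le2\|M\|(|Cz_j|^2+hc_j^2)$, and

$$E_w\Lambda_v^2\le E_w\Big[(\|M\|+2h\|M\|^2)|v|^2+2\|M\|\sum_jw_j|Cz_j|^2\Big].$$

For $v=u$ the right side is at most $1+o(1)$. Also $E_w[\Lambda_u\,u\cdot Y]=1$ by (A.3), and $E_w(u\cdot Y)^2\le1+\varepsilon$. Expanding the square gives the first bound.

For $v=CY$, put $s=\sum|Cz_j|^2\le(1+\varepsilon)\|C\|_{HS}^2$. Since $E(w_i-1)^4=9$, we have $E_w|CY|^4\le9s^2$. Also $E_w(\sum w_j|Cz_j|^2)^2\le2s^2$. By the Cauchy–Schwarz inequality and Lemma A.1, the right side is at most $(3+2\sqrt2+o(1))s$. ■

For every sample, regular or not, put

$$m=E_w[G(S)Y],$$

and let $m_i$ be the same quantity computed without the $i$-th observation. Neither $U_i$ nor $m_i$ depends on $x_i$.

For a regular sample and a bounded Borel function $G$, define a vector $b$ and a matrix $K$ by

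$$b\cdot u=E_w[G(S)\Lambda_u],\qquad \operatorname{tr}(C^\top K)=E_w[G(S)\Lambda_{CY}].$$

Both are linear in $G$, and Lemma A.2 gives

$$\|K\|_{HS}\le3\,(E_wG(S)^2)^{1/2}. \tag{A.5}$$

**Theorem A.3** *For a regular sample and a Borel function $G$ with values in $[0,1]$:*

*(i) $U-U_i=b\cdot z_i$ and $m-m_i=K^\top z_i+(b\cdot z_i)z_i$.*

*(ii) $|b-m|=o(1)$ and, for unit vectors $u,v$,*

$$v\cdot Ku=E_w[G(S)(u\cdot Y)(v\cdot Y)]-(u\cdot v)U+o(1).$$

*(iii) $|m|\le I(U)+o(1)$.*

**Proof:** The vectors $S$ and $S-w_iz_i$ have densities. By mollification and dominated convergence, it suffices to prove (i) and (ii) for smooth $G$ with bounded gradient. In that case $b=E_w\nabla G(S)$ and $K=E_w[\nabla G(S)Y^\top]$.

A standard exponential variable satisfies $Eg(w_i)-g(0)=Eg'(w_i)$. Applied to $G(S)$, this gives the first identity. Applied to $G(S)Y$, it gives

$$m-(m_i-U_iz_i)=K^\top z_i+Uz_i,$$

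which is the second.

Formula (A.3), applied to the product $G(S)\,u\cdot Y$, gives $v\cdot Ku=E_w[G(S)(u\cdot Y)\Lambda_v]-(u\cdot v)U$. Both parts of (ii) now follow from $E_w(\Lambda_v-v\cdot Y)^2=o(1)$.

For (iii) we may assume $m\ne0$, so that $0<U<1$. Put

$$V=\Phi^{-1}(U),\qquad u=m/|m|,\qquad \Delta=I(U)-|m|,\qquad G_0=1\{u\cdot Y+V\ge0\}.$$

Consider the nonnegative variable

$$R=(u\cdot Y+V)_+-G(S)(u\cdot Y+V)=|G(S)-G_0|\,|u\cdot Y+V|.$$

For standard normal $\xi$ we have $E(\xi+V)_+=I(U)+VU$. The normal approximation therefore yields

$$0\le E_wR=\Delta+o(1). \tag{A.6}$$

■

Proposition 3.1 follows from this theorem and (A.2), because $\sum(b\cdot z_i)^2\le(1+\varepsilon)|b|^2$.

We keep the notation $V,u,\Delta,G_0,R$. The next lemma describes near equality in (iii).

**Lemma A.4** *Fix $L'>0$ and $0<a_0<a_1<1/e$. Consider regular samples with $|V|\le L'$, $m\ne0$ and $\Delta\le a_1$. Then:*

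*(i) $E_w|G(S)-G_0|\le2\sqrt{a_1}+o(1)$.*

*(ii) $\|K(\mathrm{Id}-uu^\top)\|_{HS}\le5a_1^{1/4}+o(1)$.*

*(iii) If also $\Delta\ge a_0$, then $|Vb+Ku|\le C_{L'}\Delta\log(1/\Delta)+o(1)$, where $C_{L'}$ depends only on $L'$.*

**Proof:** For fixed $s>0$, (A.6) gives

$$E_w|G(S)-G_0|\le\Pr(|u\cdot Y+V|\le s\mid x)+E_wR/s\le s+a_1/s+o(1).$$

Taking $s=\sqrt{a_1}$ proves (i).

Let $K_0$ be the matrix associated with $G_0$, regarded as a function of $S$. By (A.5) and (i), $\|K-K_0\|_{HS}\le5a_1^{1/4}+o(1)$. Since $G_0$ depends only on $u\cdot S$, we have $K_0=uy^\top$ for some vector $y$. This is clear for smooth functions of $u\cdot S$ and passes to the limit. For a unit vector $v\perp u$, Theorem A.3(ii) and the normal approximation give

$$y\cdot v=u\cdot K_0v=E_w[G_0(u\cdot Y)(v\cdot Y)]+o(1)=o(1).$$

So $\|K_0(\mathrm{Id}-uu^\top)\|_{HS}=o(1)$, which proves (ii).

For any unit vector $v$, the normal approximation gives $E_w[(u\cdot Y+V)_+\,v\cdot Y]=(u\cdot v)U+o(1)$. Together with Theorem A.3(ii), this shows that

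$$v\cdot(Vb+Ku)=-E_w[R\,v\cdot Y]+o(1).$$

Split the expectation according to whether $|v\cdot Y|\le t$. On the complement use $R\le|u\cdot Y+V|$. For $t$ in a bounded set we get

$$|E_w[R\,v\cdot Y]|\le t\Delta+C'_{L'}e^{-t}+o(1).$$

Take $t=\log(1/\Delta)$, which lies in $[1,\log(1/a_0)]$. ■

### 2. Inequalities for the sampling distribution

Let $T$ be a bounded function of the sample, and let $T_i$ be a bounded function that does not depend on $x_i$. The inequality of Efron and Stein (1981), applied to each coordinate, states that

$$E|T-ET|^2\le\sum_iE|T-T_i|^2 .$$

**Lemma A.5** *Let $e$ be a nonrandom unit vector, $Z=e\cdot\sum(z_j-Ez_j)$ and $Z_i=Z-e\cdot z_i$. Let $\Psi$ be a vector valued $C^2$ function such that $\Psi$ and its first two derivatives are bounded in operator norm, uniformly in $n$. Put $T=\Psi(U,m,Z)$ and $T_i=\Psi(U_i,m_i,Z_i)$. For regular samples, let $DT$ be the linear map*

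$$z\mapsto \Psi'(U,m,Z)\,(b\cdot z,\ K^\top z,\ e\cdot z).$$

*Then, for regular samples,*

$$\max_i|T-T_i|=O(\sqrt h),\qquad \sum_i|T-T_i|^2=\|DT\|_{HS}^2+o(1)=O(1).$$

*Consequently $E|T-ET|^2\le E\big[\|DT\|_{HS}^2\,;\,x\text{ regular}\big]+o(1)$.*

**Proof:** The quantities $|b|$ and $\|K\|_{HS}$ are bounded. So $s_i=|b\cdot z_i|+|K^\top z_i|+|e\cdot z_i|$ satisfies $\max s_i=O(\sqrt h)$ and $\sum s_i^2=O(1)$. Theorem A.3(i) and Taylor's formula give

$$T-T_i=DT\,z_i+O(\sqrt h\,s_i).$$

Regularity gives $\sum|DT\,z_i|^2=(1+O(\varepsilon))\|DT\|_{HS}^2$. By (A.2), the irregular samples contribute $o(1)$ to the Efron–Stein sum. ■

The following is Bobkov's inequality with an error term, on an arbitrary product space.

**Lemma A.6** *Let $0<a<1/2$. If $T,T_1,\dots,T_n$ take values in $[a,1-a]$ and $D_i=T-T_i$, then*

$$I(ET)\le E\sqrt{I(T)^2+\sum_iD_i^2}+C_a\sum_iE|D_i|^3 ,$$

*where $C_a$ depends only on $a$.*

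**Proof:** First let $n=1$, so that $T_1=c$ is constant. Since $II''=-1$,

$$I(c+D_1)^2+D_1^2=\big(I(c)+I'(c)D_1\big)^2+O(|D_1|^3).$$

By concavity, $I(c)+I'(c)D_1\ge I(T)\ge I(a)>0$. Hence

$$I(c)+I'(c)D_1\le\sqrt{I(T)^2+D_1^2}+C_a|D_1|^3 .$$

Again by concavity, the expectation of the left side is at least $I(ET)$.

For the induction step, put $t=E[T\mid x_n]$ and $c=ET_n$, so that $t-c=E[D_n\mid x_n]$. Apply the induction hypothesis given $x_n$, and then Jensen's inequality for the Euclidean norm of $\mathbb R^2$. This gives

$$\sqrt{I(t)^2+(t-c)^2}\le E\Big[\sqrt{I(T)^2+\sum_{i\le n}D_i^2}\ \Big|\ x_n\Big]+C_a\sum_{i<n}E[|D_i|^3\mid x_n].$$

Now apply the case $n=1$ to $t$, and use $E|t-c|^3\le E|D_n|^3$. ■

**Proof of Theorem 4.1:** Pass to a subsequence along which $(U,|m|)$ converges in law. By Theorem A.3(iii), the limit can be written $(U_\infty,J\,I(U_\infty))$ with $0\le J\le1$. Put

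$$V_\infty=\Phi^{-1}(U_\infty),\qquad \lambda(t)=\Pr(V_\infty\le t),\qquad j(t)=E[J\,1\{V_\infty\le t\}].$$

Let $g:\mathbb R\to[a,1-a]$ be smooth, with $g'$ compactly supported. Then $T=g(\Phi^{-1}(U))$ is a smooth function of $U\in[0,1]$. Lemmas A.5 and A.6, with (A.2) and $|b-m|=o(1)$, give in the limit

$$I\big(Eg(V_\infty)\big)\le E\,I\big(g(V_\infty)\big)+E\big[J\,|g'(V_\infty)|\big].$$

By continuity this also holds when $g$ takes values in $[0,1]$.

Let $g$ decrease from $1$ at $t$ to $0$ at $t+s$, with $|g'|\le(1+s)/s$. Letting $s\downarrow0$, we find

$$I(\lambda(t))\le j'(t)\le\lambda'(t)\qquad\text{for almost every }t. \tag{A.7}$$

Thus the nondecreasing function $\Phi^{-1}\circ\lambda$ has derivative at least one, almost everywhere on the set where it is finite. Hence

$$\lambda(t_2)\ge\Phi\big(\Phi^{-1}(\lambda(t_1))+t_2-t_1\big)\qquad(t_1<t_2),$$

the cases $\lambda(t_1)=0$ and $\lambda(t_2)=1$ being trivial. Take $t_1=\Phi^{-1}(\alpha)$ and let $t_2\uparrow\Phi^{-1}(\beta)$. ■

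### 3. The case of equality

For $\psi$ as in Theorem 4.3(iii), put $W=n^{-1/2}\sum w_i\psi(x_i)$. Lindeberg's theorem and (2.1) give

$$W\to N(0,2)\ \text{in law},\qquad \sqrt n\int\psi\,dP_P=W+o_P(1). \tag{A.8}$$

The prior term is negligible because $1-\gamma=O_P(1/n)$ and $\sup|\psi|=o(\sqrt n)$.

**Proof of Theorem 4.3:** Assume (iii). We have $n^{-1}\sum\psi(x_i)^2\to1$ in probability. So, given $x$, the variable $W-n^{-1/2}\sum\psi(x_i)$ is asymptotically standard normal. With (A.8) this proves (4.2). Since $n^{-1/2}\sum\psi(x_i)$ is asymptotically standard normal, (ii) follows. Clearly (ii) implies (i).

Now assume (i). We show that

$$\inf_{|v|=1}\Pr\Big(\{\theta_P\le\theta_0\}\,\triangle\,\Big\{\int v\cdot f\,dP_P\le0\Big\}\Big)\to0 .$$

It suffices to do this along a further subsequence of any given subsequence. We may thus use the notation of the preceding proof.

*Step 1: equality holds with positive probability.* Let $t_1=\Phi^{-1}(\alpha)$ and $t_2=\Phi^{-1}(\beta)$. By (i) and the portmanteau theorem, $\lambda(t_1)\ge\alpha$ and $\lambda(t_2-)\le\beta$. Theorem 4.1 then gives

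$$\lambda\ge\Phi\ \text{ on }[t_1,\infty),\qquad \lambda\le\Phi\ \text{ on }(-\infty,t_2).$$

So $V_\infty$ is almost surely finite, and $\lambda=\Phi$ on $[t_1,t_2)$. By (A.7),

$$E[J\,1\{t_1<V_\infty<t_2\}]\ge\int_{t_1}^{t_2}\Phi'(t)\,dt=\Pr(t_1<V_\infty<t_2).$$

Hence $J=1$ almost surely on this event, which has probability $p_0=\beta-\alpha$. It follows that, for every $a_0>0$,

$$\liminf\Pr(t_1<V<t_2,\ \Delta<a_0)\ge p_0. \tag{A.9}$$

*Step 2: equality spreads, and the direction becomes nonrandom.* Fix a small $\eta>0$. Choose $L>\max(|t_1|,|t_2|)$ with $\Pr(|V_\infty|\ge L)\le\eta^2$, and put $L'=L+2$. Let $g:\mathbb R\to[0,1]$ be smooth, equal to one on $[-L,L]$ and to zero outside $[-L',L']$, with $|g'|\le1$.

Choose $a_1\le\eta$ so small that

$$0<a_1<\Phi'(L')/2,\qquad 10\,a_1^{1/4}/\Phi'(L')\le\eta .$$

The integral of $1/(s\log(1/s))$ diverges at zero. Hence there are $a_0\in(0,a_1)$ and a smooth $\chi:\mathbb R\to[0,1]$, equal to one on $(-\infty,a_0]$ and to zero on $[a_1,\infty)$, such that

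$$C_{L'}\,|\chi'(s)|\,s\log(1/s)\le\eta\qquad(a_0\le s\le a_1).$$

Consider the random vector

$$T=g(V)\,\chi(\Delta)\,\frac{m}{|m|},$$

set equal to zero where $g(V)\chi(\Delta)=0$. On the support of $g(V)\chi(\Delta)$ we have $|m|\ge\Phi'(L')/2$. So $T$ is a function of $(U,m)$ whose first two derivatives are bounded independently of the dimension, and Lemma A.5 applies. We have

$$DT\,z=g'(V)\chi(\Delta)\frac{b\cdot z}{I(U)}\,u\ -\ g(V)\chi'(\Delta)\big((Vb+Ku)\cdot z\big)\,u\ +\ g(V)\chi(\Delta)\frac{(\mathrm{Id}-uu^\top)K^\top z}{|m|}.$$

By Theorem A.3, the first of these three maps has Hilbert–Schmidt norm at most $1\{|V|\ge L\}+o(1)$. By Lemma A.4(iii) and (ii), each of the other two has norm at most $\eta+o(1)$. Therefore

$$\limsup E|T-ET|^2\le9\eta^2 .$$

Always $|T|\le1$, and $|T|=1$ on the event in (A.9). Hence $p_0(1-|ET|)^2\le9\eta^2+o(1)$. With $e=ET/|ET|$ we obtain

$$E|T-e|^2\le2(1-|ET|)\le6\eta/\sqrt{p_0}+o(1).$$

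If $|T-e|<1$, then $T\ne0$. In that case $\Delta<a_1\le\eta$ and $|u-e|\le2|T-e|$.

Now let $\eta$ tend to zero sufficiently slowly with $n$. We get nonrandom unit vectors $e=e_n$ such that, in probability,

$$\Delta\to0,\qquad |u-e|\to0,\qquad |b/I(U)-e|\to0. \tag{A.10}$$

The last limit uses $|b-m|=o(1)$ and the finiteness of $V_\infty$.

*Step 3: $V$ is a sample moment.* Write $e=(e_0,e_1)\in\mathbb R\times\mathbb R^\ell$. Then

$$Z=e\cdot\sum(z_i-Ez_i)=n^{-1/2}\sum e_1\cdot f(x_i).$$

Apply Lemma A.5 to $T=g(V)\arctan(V-Z)$, with $g$ as above for a fixed $L$. On regular samples,

$$\|DT\|_{HS}\le\tfrac\pi2\,1\{|V|\ge L\}+g(V)\,|b/I(U)-e|+o(1).$$

The middle term is bounded, and it tends to zero in probability by (A.10). So

$$\limsup\operatorname{Var}T\le\tfrac{\pi^2}{4}\Pr(|V_\infty|\ge L).$$

Letting $L\to\infty$ shows that $\operatorname{Var}\arctan(V-Z)\to0$. Since $V-Z$ is bounded in probability, $V=Z+\kappa_n+o_P(1)$ for a bounded real sequence $\kappa_n$.

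Along a further subsequence, $\kappa_n\to\kappa$ and $|e_1|\to\sigma$. Lindeberg's theorem shows that $V_\infty\sim N(\kappa,\sigma^2)$. But $\lambda=\Phi$ on an interval, so $\kappa=0$ and $\sigma=1$. In particular $e_0\to0$.

*Step 4: the moment equation.* Put $\psi=-e_1\cdot f/|e_1|$. It has the properties required in (iii). Given a regular sample, $(u-e)\cdot Y$ is centered with variance at most $2|u-e|^2$. Hence

$$u\cdot Y+V=e\cdot Y+Z+o_P(1)=e_0\,n^{-1/2}\sum(w_i-1)-|e_1|\,W+o_P(1)=-W+o_P(1).$$

By Lemma A.4(i) and (A.10), $E|G(S)-G_0|\to0$. The limit law of $W$ has no atom, so

$$E\big|G(S)-1\{W\le0\}\big|\to0 .$$

Now $G(S)$ is the conditional probability, given $(x,w_1,\dots,w_n)$, of an event equivalent to $\{\theta_P\le\theta_0\}$. The last expectation is therefore the probability of the symmetric difference between that event and $\{W\le0\}$. By (A.8), $\{W\le0\}$ is equivalent to $\{\int\psi\,dP_P\le0\}$. ■

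### 4. Local alternatives and limiting shapes

**Proof of Corollary 4.4:** Fix $t$. Since $dQ_t/dQ\to1$ uniformly, $f$ still satisfies (2.3) after standardization under $Q_t$. Theorem 4.3 provides a function $\psi^t$, centered and of unit variance under $Q_t$. Under $Q_t$, the event $\{\theta_P\le\theta_t\}$ is equivalent to $\{W^t\le0\}$, where $W^t=n^{-1/2}\sum w_i\psi^t(x_i)$.

The log likelihood ratio of $Q_t^n$ to $Q^n$ is $t\,n^{-1/2}\sum\psi(x_i)-t^2/2+o_P(1)$. The two sequences are thus mutually contiguous, and the equivalence also holds under $Q$.

Consider a subsequence along which $\int\psi\psi^t\,dQ\to\rho$. Under $Q$, the pair $(W,W^t)$ tends to a Gaussian pair with means $(0,-t\rho)$, variances $2$ and correlation $\rho$. If $\rho<1$, both $\{W\le0<W^t\}$ and $\{W^t\le0<W\}$ have positive limiting probability. This is impossible, because for each $n$ one of $\{\theta_P\le\theta_0\}$ and $\{\theta_P\le\theta_t\}$ contains the other.

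So $\rho=1$ and $W^t=W-t+o_P(1)$. The result follows from (A.8). ■

**Proof of Corollary 4.5:** Let $\zeta$ have law $H$, and put $\Gamma=\Phi^{-1}\circ H$. The posterior probability of $\{\theta_P\le\theta_0+t/r_n\}$ converges in law to $H(\zeta+t)$.

Let $s<s'$ belong to the open interval $\mathcal J=\{0<H<1\}$. Theorem 4.1 with $\alpha=H(s)$ and $\beta=H(s')$ gives

$$\Gamma(s'-t)\ge\Gamma(s-t)+\Gamma(s')-\Gamma(s)\qquad\text{for all }t. \tag{A.11}$$

When $H(s)=H(s')$ this holds by monotonicity.

Suppose $\mathcal J$ had a finite right endpoint. Fix $s$ and a small $t>0$, and let $s'$ tend to that endpoint. The right side of (A.11) tends to infinity while the left side stays bounded, a contradiction. A finite left endpoint is excluded in the same way, with $t<0$. Thus $\mathcal J=\mathbb R$.

Applying (A.11) to $(s-t,s'-t,-t)$ gives the reverse inequality. So the continuous function $\Gamma$ has translation invariant increments, and $\Gamma(s)=(s-\kappa)/\sigma$ for some $\kappa$ and some $\sigma>0$.

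Finally, $U=H(r_n(\theta_0-\hat\theta))+o_P(1)$ is asymptotically uniform. Theorem 4.3 applies, and comparison with (4.2) gives the expansion of $\hat\theta$. ■
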